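# Recursive Bisection Approximates k-Means and k-Median with (1+ε)k Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divisive algorithm repeatedly bisects clusters by a rule that sees only the cluster being split. We give a deterministic, polynomial-time rule of this kind for metric $k$-median, and one for metric $k$-means. For all $k$ and $\varepsilon>0$ simultaneously, every level of the resulting dendrogram with at least $(1+\varepsilon)k$ clusters costs at most $2^{O(1+1/\varepsilon)}$ times the optimal $k$-clustering. With exactly $k$ clusters we obtain only the factor $2^{O(k)}$. The rule uses an arbitrary unit of length and an arbitrary order for breaking ties. We also prove that no strictly monotone linkage function has such a guarantee in general metric spaces, provided that disjoint tied merges are made simultaneously or the linkage is reducible. To come within a given constant factor, these algorithms may need $n^{\Omega(1)}k$ clusters.

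## 1. Introduction

Most hierarchical algorithms in use follow one of two paradigms. Linkage-based algorithms merge the two closest clusters. Divisive algorithms, such as bisecting $k$-means, apply a 2-clustering function recursively. A familiar argument for the second paradigm is that a top-down decision takes more of the data into account (Manning et al. (2008)).

Ackerman and Ben-David (2016) formalized both paradigms and asked whether their outputs differ. A user choosing between them would also like to know whether the difference affects the quality of the clusterings. In this paper we study that question for the $k$-median and $k$-means objectives.

Dendrograms that are good at every level are known to exist, but it is not clear that recursive bisection can find one. After a split, each side is treated as a new data set, with no record of what was cut away. If every split loses a constant factor against the optimum of its own input, then the losses may multiply along the recursion.

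We show that this can be avoided. We construct a bisection rule whose recursion, on every finite metric space and for every $k$, comes within a constant factor of the optimal $k$-clustering using $(1+\varepsilon)k$ clusters. The constant depends only on $\varepsilon$ and the objective, and the algorithm is given neither $k$ nor $\varepsilon$. The rule builds an auxiliary hierarchy and cuts it so that each side can rebuild almost all of its own share from its own points.

We then turn to strictly monotone linkage functions, with ties handled as stated in the abstract. This class includes single-linkage, average-linkage, complete-linkage, and Ward's method. For each member we construct metric data on which the $2k$-clustering of our algorithm beats, by any prescribed factor, every clustering in the linkage dendrogram with up to $n^{\Omega(1)}k$ clusters.

Our upper bound has three limitations. It does not give a constant factor with exactly $k$ clusters, its constants are very large, and the rule is invariant only under scaling by powers of ten.

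## 2. Previous Work

Dasgupta and Long (2005) showed that a single dendrogram can approximate $k$-center at every level. Plaxton (2006) and Lin et al. (2010) did the same for $k$-median and $k$-means, with constant factors and exactly $k$ clusters. See Arutyunova and Röglin (2022) for an overview. These algorithms nest a sequence of solutions computed on the entire data set. Their analyses do not apply if the algorithm is restarted inside each cluster, as the divisive paradigm requires.

Less is known about divisive algorithms. Steinbach et al. (2000) found experimentally that bisecting $k$-means compares well with linkage-based methods. Wang and Moseley (2020) proved that it approximates a revenue objective defined on splits. We know of no earlier divisive algorithm with a constant-factor guarantee for $k$-means or $k$-median on all inputs, even with $O(k)$ clusters.

Lower bounds are known for individual linkage functions, including those of Dasgupta and Long (2005) for $k$-center and of Großwendt et al. (2019) for Ward's method. Our bound concerns a whole class of linkage functions and allows polynomially many extra clusters.

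Our two classes follow the definitions of Ackerman and Ben-David (2016), but we do not use their theorems. Their four-point test, context sensitivity, does not by itself separate the classes. Complete-linkage splits the points $1,6,10$ into $\{1\},\{6,10\}$ and the points $1,6,10,12$ into $\{1,6\},\{10,12\}$, so its top split is context sensitive.

Several ingredients of our rule are known. Greedily removing a heaviest ball is due to Charikar et al. (2001). Geometrically growing radii appear in Dasgupta and Long (2005). Weighing a set by size times radius is close to Mettu and Plaxton (2003), and Cohen-Addad et al. (2021) order the subtrees of a tree embedding in a similar way. Our contribution is a cut that survives recomputation, together with its analysis.

## 3. Definitions

A *data set* is a finite metric space $(X,d)$ with $n=|X|$. Points come from a linearly ordered universe, and the order is used only to break ties.

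Fix $p\ge1$. The cost of a cluster $S$ is
$$\mathrm{cost}(S)=\min_{c\in S}\sum_{x\in S}d(x,c)^p .$$
The cost of a clustering is the sum of the costs of its clusters. We write $\mathrm{opt}_k$ for the least cost of a partition of $X$ into at most $k$ clusters. The case $p=1$ is $k$-median and the case $p=2$ is $k$-means. In Euclidean space, using centroids as centers changes the $k$-means cost by a factor of at most 2.

A clustering is *in* a dendrogram if each of its clusters is the set of leaves below some node.

**Definition 1 (Divisive algorithm)** *A divisive algorithm consists of a 2-clustering function $\mathcal F$ and a real-valued priority $\pi$, both functions of a data set $(S,d|S)$ alone. It sets $C_1=\{X\}$. It obtains $C_{m+1}$ from $C_m$ by replacing a non-singleton cluster $S$ of highest priority with the two parts of $\mathcal F(S)$.*

This is the $\mathcal F$-divisive recursion of Ackerman and Ben-David (2016). They leave the order of the splits free, whereas we require that it too be determined by the individual clusters. On the other hand, we do not impose their axioms of scale invariance and representation independence.

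Throughout, $r_j=10^j$ for $j\in\mathbb Z$, and $g=10^p$.

## 4. The Star-Divisive Algorithm

### 4.1 The Star Process

We first build nested partitions $P_j$, $j\in\mathbb Z$, of the given data set. Their parts are called *blocks*, and each block has a distinguished point, its *leader*. As long as $r_j$ is less than the minimum distance, $P_j$ consists of singletons. The *size* of a family of blocks is the number of points in its union.

**Definition 2 (Star process)** *Stage $j$ transforms $P_{j-1}$ into $P_j$. At first, all blocks of $P_{j-1}$ are available. The* star *of an available block $A$ consists of all available blocks $A'$ with $|A'|\le|A|$ whose leader is within distance $r_j$ of the leader of $A$. We call $A$ the* center *of the star and the other blocks its* rays*.*

*While some block is available, select a star of maximum size, breaking ties by the order of the centers' leaders. Its union becomes a block of $P_j$, led by the leader of its center, and its blocks cease to be available.*

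A *stage-$j$ star* means a star selected in stage $j$. It may have no rays. We use three immediate facts.

* **(S1)** Every point in a block of $P_j$ is within $r_j+r_{j-1}+\dots\le 2r_j$ of its leader.
* **(S2)** Within a stage, the sizes of the selected stars do not increase.
* **(S3)** If the leaders of a family of available blocks are pairwise within $r_j$, then the next star selected has at least the size of that family. Indeed, the family is contained in the star of its largest block.

By (S3), a single block remains once $r_j$ reaches the diameter. We call its leader the *root* of the data set.

### 4.2 The Bisection Rule

Run the star process on a data set $S$, and let $R_j$ be the block of $P_j$ led by the root. The non-empty sets $B_j=R_j\setminus R_{j-1}$ are the *batches* of $S$. Together with the root, they partition $S$. The *value* of $B_j$ is
$$\min(|R_{j-1}|,|B_j|)\,r_j^p .$$

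**Definition 3 (Star-divisive algorithm)** *Let $B$ be a batch of $S$ of maximum value, choosing the one of lowest stage in case of a tie. Then $\mathcal F(S)=\{B,S\setminus B\}$, and $\pi(S)$ is the value of $B$. Singletons have priority $0$.*

By (S3), a stage merges blocks exactly when two leaders are within $r_j$ of each other. There are fewer than $|S|$ such stages, and the others can be skipped. For $p\in\{1,2\}$ the algorithm therefore runs in polynomial time.

### 4.3 Locality of the Star Process

The algorithm runs the star process afresh on every cluster. The next two lemmas describe what is preserved.

**Lemma 4** *Let $Y$ be a union of blocks of $P_j$ in the run on $S$. Through stage $j$, the run on $Y$ selects exactly those stars of the run on $S$ that lie in $Y$.*

**Proof** Every star of stage at most $j$ lies in $Y$ or is disjoint from $Y$. We proceed by induction over the stars that lie in $Y$. Just before such a star is selected in the run on $S$, the available blocks inside $Y$ are the same in both runs. This star is a candidate in the run on $Y$. Every other candidate in that run is a subfamily of the candidate with the same center in the run on $S$. So the same star is selected. ■

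A batch of maximum value may lie deep in the hierarchy, and Lemma 4 says nothing about the stages above it. The values are chosen so that these stages are preserved too.

**Lemma 5** *Let $B_h$ be a batch of $S$ of maximum value. Then $S\setminus B_h$ has the same root as $S$. Its batches are the remaining batches of $S$, with the same stages and values.*

**Proof** Let $Y=S\setminus B_h$, and let $y$ be the root of $S$. By Lemma 4, the two runs agree on $Y$ through stage $h-1$.

For $i>h$, the value of $B_i$ is at most $|R_{h-1}|r_h^p$, which is less than $|R_{i-1}|r_i^p$. So this value equals $|B_i|r_i^p$, and $|B_i|\le 10^{h-i}|R_{h-1}|$. Thus $E=\bigcup_{i>h}B_i$ satisfies
$$|E|<|R_{h-1}|. \tag{1}$$

We show by induction on $i\ge h$ that stage $i$ treats the blocks inside $E$ identically in both runs. In the run on $S$, every stage-$i$ star other than that of $y$ lies in $E$. By (1) and (S2), the star of $y$ is selected first. In the run on $Y$, the block of $y$ contains $R_{h-1}$, so it is larger than all other blocks together. It belongs to no other candidate, and its star is again selected first.

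In both runs, this star takes exactly those blocks inside $E$ whose leaders are within $r_i$ of $y$. The available blocks then coincide, and so does the rest of the stage.

Hence the root and the remaining batches are unchanged. Values below stage $h$ are clearly unchanged. By (1), each batch $B_i$ with $i>h$ still has value $|B_i|r_i^p$. ■

## 5. Main Result

**Theorem 6** *For every $p\ge1$ there is a constant $c_p$ such that, on every finite metric space and for all $1\le k\le m\le n$, the star-divisive algorithm satisfies*
$$\mathrm{cost}(C_m)\le c_p^{\,m/(m-k+1)}\,\mathrm{opt}_k .$$

The proof gives $c_p=g^{79g}$. Bounding the exponent yields the following.

**Corollary 7** *If $\varepsilon>0$ and $(1+\varepsilon)k\le m\le n$, then $\mathrm{cost}(C_m)\le c_p^{1+1/\varepsilon}\,\mathrm{opt}_k$. Also, $\mathrm{cost}(C_k)\le c_p^{k}\,\mathrm{opt}_k$.*

We first express the whole recursion in terms of the run of the star process on $X$, which we call the *original run*. We then prove two bounds on that run and combine them. From now on, blocks and stars are those of the original run unless we say otherwise.

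Every point $x$ other than the root of $X$ leads a ray exactly once. Denote that ray by $A(x)$ and the stage of its star by $j(x)$. The *charge* of $x$ is
$$u(x)=|A(x)|\,r_{j(x)}^p .$$

### 5.1 Every Cluster is Controlled by the Original Run

Call a cluster of the dendrogram an *offcut* if it was split off as a batch. By Lemma 5, every cluster $S$ of the dendrogram arises from a set $H$, which is $X$ or an offcut, by deleting some batches of $H$. The root, and the remaining batches with their stages and values, are those of $H$. We call $H$ the *source* of $S$.

**Lemma 8** *For every offcut $H$ there is an integer $h$ with the following properties.*

1. *$H$ is a union of rays of one stage-$h$ star, and it was split off as a batch of stage $h$ or $h+1$.*
2. *The run on $H$ agrees with the original run through stage $h-1$, and the root $y$ of $H$ leads one of these rays.*
3. *A batch of $H$ of stage $i<h$ is the union of the rays of the stage-$i$ star whose center is led by $y$. Every other batch of $H$ has stage $h$ or $h+1$, and is a union of rays of the star in item 1.*

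**Proof** Item 1 holds for the batches of $X$. Suppose that it holds for $H$. Lemma 4 gives item 2 and the first part of item 3. The leaders of the rays forming $H$ are pairwise within $2r_h\le r_{h+1}$. By (S3), the run on $H$ has a single block after stage $h+1$, which gives the rest of item 3. Finally, item 3 shows that every batch of $H$ satisfies item 1. The lemma follows by induction. ■

Thus recomputation may regroup the rays of a star many times, but it never alters the hierarchy inside a ray. This is why the losses do not accumulate.

**Lemma 9** *Let $S$ be a cluster of the dendrogram, with root $y$. Then $u(x)\le\pi(S)$ for all $x\in S\setminus\{y\}$, and*
$$\mathrm{cost}(S)\le 3^p\sum_{x\in S\setminus\{y\}}u(x).$$

**Proof** Let $H$ be the source of $S$, and let $R_i$ and $B_i$ refer to the run on $H$. A point $x\in S\setminus\{y\}$ lies in a batch $B_i$ that has not been deleted. In the run on $H$, the set $A(x)$ is a block after stage $j(x)-1$, and it does not contain $y$. So $i\ge j(x)$, and $A(x)$ is contained in a ray of the root's stage-$i$ star in that run. This ray has at most $\min(|R_{i-1}|,|B_i|)$ points. Hence $u(x)$ is at most the value of $B_i$, which is at most $\pi(S)$.

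By Lemma 8, or directly if $H=X$, the set $S\setminus\{y\}$ is a union of rays $A(x)$, each belonging to a star that also contains a block led by $y$. By (S1), every point of such a ray is within $2r_{j(x)-1}+2r_{j(x)}\le3r_{j(x)}$ of $y$. Taking $y$ as the center gives the cost bound. ■

**Definition 10 (Wide set)** *For $\lambda>0$, a set $Q$ is $\lambda$-*wide *if, for some $J$, it is a union of blocks of one stage-$J$ star and $|Q|\,r_{J+1}^p\ge\lambda$.*

**Lemma 11** *If $m\ge1$ and the first $m$ splits all have priority at least $\lambda>0$, then every cluster of $C_{m+1}$ contains a $\lambda$-wide set.*

**Proof** Let $S\in C_{m+1}$ have source $H$. If $H$ is an offcut, take $h$ from Lemma 8. If $H=X$, put $h=\infty$.

Suppose that a batch of stage less than $h$ has been deleted, as is always the case when $H=X$. Let $J$ be the lowest such stage. The root's block $R_{J-1}$ is then a block of the original run, and it is contained in $S$. The deleted batch had value at least $\lambda$, so $|R_{J-1}|r_J^p\ge\lambda$. Thus $R_{J-1}$ is $\lambda$-wide.

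Otherwise, $S$ is a union of rays of a stage-$h$ star, and the split that produced $S$ cut off a batch of stage $i\le h+1$. Both sides of that split have at least $\lambda/r_i^p$ points. So $S$ itself is $\lambda$-wide. ■

### 5.2 The Truncated Charges Have a Small Sum

Fix $k$, and let $Z$ be the set of centers of an optimal clustering. Then $|Z|\le k$ and $\sum_x d(x,Z)^p\le\mathrm{opt}_k$. For $\lambda>0$ put
$$K(\lambda)=k+g\cdot\mathrm{opt}_k/\lambda .$$

Let $Z_j=Z$ while $r_j$ is less than the minimum distance. Thereafter, let $Z_j$ be a maximal subset of $Z_{j-1}$ whose pairwise distances exceed $r_j$. Every point of $Z$ is within $2r_j$ of $Z_j$.

At stage $j$, a block of $P_{j-1}$ is *near* $z\in Z_{j-1}$ if its leader is within $r_j/2$ of $z$. The following facts hold.

* **(N1)** The blocks near $z$ have leaders pairwise within $r_j$, so (S3) applies to those that are available.
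* **(N2)** A block containing a point $x$ with $d(x,Z)\le r_{j-1}$ is near some $z$. Indeed, its leader is within $(2+1+2)r_{j-1}=r_j/2$ of $Z_{j-1}$.
* **(N3)** If $A$ is near $z$ at stage $j$, and $z\in Z_{j'-1}$ for some $j'\ge j$, then the block of $P_{j'-1}$ containing $A$ is near $z$ at stage $j'$. This follows by induction from $r_j/2+r_j\le r_{j+1}/2$.

**Definition 12** *A point $z\in Z_{j-1}$ is* crowded *at stage $j$ if another point of $Z_{j-1}$ is within $5r_j$ of it, and* isolated *otherwise. At stage $j$, a block of $P_{j-1}$ is*

1. contested *if it is near a crowded point;*
2. principal for $z$ *if it is near an isolated point $z$ and belongs to the first stage-$j$ star that contains a block near $z$;*
3. stray *if it is neither contested nor principal.*

**Lemma 13** *There are at most $4k$ pairs $(z,j)$ with $z$ crowded at stage $j$. Moreover,*
$$\sum_j\ \sum_{A\text{ stray at stage }j}|A|\,r_j^p\le 3g\cdot\mathrm{opt}_k .$$

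**Proof** For each point crowded at stage $j$, choose another point of $Z_{j-1}$ within $5r_j=r_{j+1}/2$ as its partner. Distances in $Z_{j+1}$ exceed $r_{j+1}$. So the crowded points in $Z_{j+1}$ have distinct partners, all outside $Z_{j+1}$. At most $2(|Z_{j-1}|-|Z_{j+1}|)$ points are therefore crowded at stage $j$. The sum over $j$ is at most $4k$.

Let $\beta_j$ be the number of points $x$ with $d(x,Z)>r_{j-1}$. By (N2), the blocks that are near no point at stage $j$ have total size at most $\beta_j$.

Next let $z$ be isolated, and suppose that the family $U$ of blocks near $z$ is non-empty. Let $\sigma$ be the first star that contains one of them. By (N1), the size of $\sigma$ is at least that of $U$. So the size of $U\setminus\sigma$ is at most that of $\sigma\setminus U$.

All leaders in $\sigma$ are within $5r_j/2$ of $z$. Since $z$ is isolated, no block of $\sigma$ is near another point. Hence the blocks of $\sigma\setminus U$ are near no point, and different isolated points have different stars $\sigma$. The stray blocks of stage $j$ thus have total size at most $2\beta_j$.

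Finally, $x$ is counted in $\beta_j$ only if $r_j<10\,d(x,Z)$. Summing a geometric series gives $\sum_j\beta_jr_j^p\le\frac{10}{9}\,g\cdot\mathrm{opt}_k$. ■

**Lemma 14** *For every $\lambda>0$, we have $\sum_x\min(1,u(x)/\lambda)\le12\,g\,K(\lambda)$, where $x$ ranges over all points other than the root of $X$.*

**Proof** A *node* is a pair $(A,j)$ with $A\in P_j$. Its weight is $|A|r_j^p$, and it is *small* if its weight is less than $\lambda$. Let $\Phi$ be the total weight of the small nodes. We first show that
$$\Phi\le6\lambda K(\lambda). \tag{2}$$

Call a stage-$j$ star small if its size is less than $\lambda/r_j^p$. Then $\Phi$ is the sum of $|A|r_j^p$ over all $j$ and all blocks $A$ in small stage-$j$ stars. We treat the three kinds of blocks separately.

*Stray blocks.* By Lemma 13, these contribute at most $3g\cdot\mathrm{opt}_k$.

*Contested blocks.* Let $z$ be crowded at stage $j$. The blocks near $z$ that belong to small stars are all available just before the first small star of the stage is selected. By (N1), they contribute less than $\lambda$. By Lemma 13, the total is at most $4k\lambda$.

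*Principal blocks.* Fix $z$, and let $s_j$ be the total size of the blocks near $z$ at stage $j$. If the principal blocks for $z$ lie in a small star, they contribute at most $s_jr_j^p$, and $s_jr_j^p<\lambda$ by (N1). By (N3), $s_j$ is non-decreasing as long as $z\in Z_{j-1}$. These contributions are therefore dominated by a geometric series with sum at most $2\lambda$. The total over $z$ is at most $2k\lambda$.

This proves (2). Now associate with $x$ the node $(A(x),j(x)-1)$, which has weight $u(x)/g$. The points with small nodes contribute at most $g\Phi/\lambda$ to the sum in the lemma.

To count the other points, view the nodes up to the last merging stage as a tree. The children of $(A,j)$ are the nodes $(A',j-1)$ with $A'\subseteq A$. The nodes that are not small form a finite subtree $\mathcal T$, possibly empty, which is closed under taking parents. If a node has $c\ge1$ children in $\mathcal T$, then the center of its star is one of them, so exactly $c-1$ are rays. The number of points whose node lies in $\mathcal T$ is therefore at most the number of leaves of $\mathcal T$.

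The children of each such leaf are small and have total weight at least $\lambda/g$. So there are at most $g\Phi/\lambda$ leaves. The sum in the lemma is thus at most $2g\Phi/\lambda$, and (2) completes the proof. ■

### 5.3 There are Few Disjoint Wide Sets

The next lemma has leading term $k$, rather than a multiple of $k$. The idea is that a typical wide set has a leader whose block is large but absorbs little for many stages. Apart from a few exceptions, such a block has an optimal center to itself.

**Lemma 15** *Let $L\ge1$ be an integer, let $\lambda>0$, and put $\mu=\lambda/g^{3L+1}$. Every family of pairwise disjoint $\lambda$-wide sets has at most $k+13\,g\,K(\mu)/L$ members.*

**Proof** Let $Q$ be a member, formed by blocks of a stage-$J$ star. Let $y$ be the leader of a largest of these blocks, choosing the center if it is among them. For $j\le J$, let $A_j\subseteq Q$ be the block of $P_{j-1}$ led by $y$. Put
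$$a_j=|A_j|\,r_j^p\quad(j\le J),\qquad a_{J+1}=|Q|\,r_{J+1}^p\ge\lambda .$$

For $j<J$, let $I_j$ be the set of leaders of the rays in the stage-$j$ star centered at $A_j$. Let $I_J$ be the set of leaders, other than $y$, of the blocks forming $Q$. Define
$$t_j=\sum_{x\in I_j}\min(1,u(x)/\mu).$$
The sets $I_j$ are disjoint subsets of $Q$. By Lemma 14, at most $12gK(\mu)/L$ members have $\sum_jt_j>L$. We discard them.

*Step 1: Every remaining member has $L$ quiet stages.* Each $x\in I_j$ has $u(x)\le a_j$, and so $u(x)\le\max(a_j,\mu)\min(1,u(x)/\mu)$. Therefore
$$a_{j+1}=g\Big(a_j+\sum_{x\in I_j}u(x)\Big)\le g\,e^{t_j}\max(a_j,\mu).$$
Applying this for $j=J-2L,\dots,J$ gives $\lambda\le g^{2L+1}e^L\max(a_{J-2L},\mu)$. Since $e<g$, it follows that $a_{J-2L}>\mu$.

The sequence $a_j$ is increasing, and at most $L$ stages have $t_j\ge1$. So at least $L$ of the stages $J-2L,\dots,J-1$ satisfy
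$$a_j\ge\mu\qquad\text{and}\qquad\sum_{x\in I_j}u(x)<\mu .$$
We call these stages *quiet* for $Q$, and we call $A_j$ a quiet block of stage $j$.

*Step 2: A quiet block is the last large block near a center.* Call $A\in P_{j-1}$ *large* at stage $j$ if $|A|r_j^p\ge\mu$. Quiet blocks are large. We claim the following.

(∗) If a quiet block $A$ is near $z$ at stage $j$, then every other large block near $z$ belongs to a star selected before the star of $A$.

Otherwise, another large block $A'$ near $z$ is available when the star of $A$ is selected. By (N1), that star has size at least $|A|+|A'|$. Its rays then have total charge at least $|A'|r_j^p\ge\mu$, so $A$ is not quiet. This proves (∗).

*Step 3: Few members have no principal quiet block.* By (∗), at most one quiet block is near a given point at a given stage. By Lemma 13, there are thus at most $4k$ contested quiet blocks over all stages, counting a block once for each stage. Since quiet blocks are large, the same lemma shows that there are at most $3g\cdot\mathrm{opt}_k/\mu$ stray quiet blocks. By Step 1, at most $4K(\mu)/L$ remaining members have only contested or stray quiet blocks.

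*Step 4: At most $k$ members have a principal quiet block.* Assign to each such member a point $z\in Z$ for which one of its quiet blocks is principal. Suppose that distinct members $Q$ and $Q'$ receive the same $z$, through blocks $A\subseteq Q$ and $A'\subseteq Q'$ at stages $j\le j'$.

The star of $A'$ is the first at stage $j'$ to contain a block near $z$. By (∗), $A'$ is the only large block near $z$ at that stage. The block of $P_{j'-1}$ containing $A$ is large, and it is near $z$ by (N3). So $A\subseteq A'$, which contradicts $Q\cap Q'=\emptyset$.

In total, the family has at most $k+(12g+4)K(\mu)/L\le k+13gK(\mu)/L$ members. ■

### 5.4 The Approximation Guarantee

**Proof of Theorem 6** The case $m=n$ is trivial, so assume $m<n$. Let $\lambda>0$ be the least priority among the first $m$ splits. Put
$$L=\left\lceil\frac{26\,gk}{m+1-k}\right\rceil,\qquad\mu=\lambda/g^{3L+1}.$$
By Lemma 11, there are $m+1$ disjoint $\lambda$-wide sets. Lemma 15 gives
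$$26\,gk\le L(m+1-k)\le13\,g\,(k+g\cdot\mathrm{opt}_k/\mu).$$
Hence $k\mu\le g\cdot\mathrm{opt}_k$, that is,
$$k\lambda\le g^{3L+2}\,\mathrm{opt}_k. \tag{3}$$

Choose $s\le m$ such that the split applied to $C_s$ has priority $\lambda$. All clusters of $C_s$ have priority at most $\lambda$. By Lemma 9, $u(x)\le\lambda$ for every $x$ that is not the root of a cluster of $C_s$. Roots remain roots by Lemma 5, so the same holds for $C_m$. Lemmas 9 and 14, together with (3), now give
$$\mathrm{cost}(C_m)\le3^p\sum_x\min(\lambda,u(x))\le3^p\cdot12\,g\,(k\lambda+g\cdot\mathrm{opt}_k)\le g^{3L+6}\,\mathrm{opt}_k .$$
Finally, let $\theta=m/(m+1-k)\ge1$. Then $L\le26g\theta+1$, so $3L+6\le79g\theta$. ■

## 6. Linkage-Based Algorithms and Bisecting k-Means

### 6.1 Linkage-Based Algorithms Need Polynomially Many Extra Clusters

**Definition 16** *A* strictly monotone linkage function *assigns to each unordered pair of disjoint clusters a value $\ell(A,B,d)$ in a linearly ordered set. The value depends only on the isometry type of $A\cup B$ with its partition into $A$ and $B$. It increases strictly when all distances between $A$ and $B$ increase strictly and the other distances stay fixed.*

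*The associated algorithm starts from singletons and repeatedly merges a pair of minimum value. We require one of the following.*

1. *Whenever the pairs of minimum value are disjoint from one another, they are all merged at once. Other ties are resolved arbitrarily.*
2. *Ties are resolved arbitrarily, and $\ell$ is* reducible*: if $\ell(A,B)\le\min(\ell(A,C),\ell(B,C))$, then $\ell(A\cup B,C)\ge\min(\ell(A,C),\ell(B,C))$.*

Simultaneous merging is the convention of Ackerman and Ben-David (2016). Their linkage functions need only be weakly monotone. Any such function becomes strictly monotone when its ties are broken by the single-linkage distance. Some condition of this kind is necessary, because a constant $\ell$ leaves the entire output to the tie-breaking rule. We do not assume that $\ell$ is scale invariant or computable.

**Theorem 17** *For every $\alpha\ge1$ there is $\gamma>0$ with the following property. For every algorithm as in Definition 16 and every $p\ge1$, there are arbitrarily large metric spaces $X$ and integers $k$ such that every clustering of $X$ in the algorithm's dendrogram with at most $n^\gamma k$ clusters costs more than $\alpha\cdot\mathrm{opt}_k$.*

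**Proof** Fix an integer $D>8\alpha$, and put $T=2D$ and $q=2^T$. We build a tree out of the merges that $\ell$ prefers. We then join many copies of it by tight groups, which the algorithm ignores until it has assembled the trees.

*Step 1: The tree.* Let $G_0$ be a single vertex. The tree $G_t$ consists of two copies of $G_{t-1}$ joined by one edge. The copies of $G_s$ that occur in this recursion are called *$s$-pieces*. For $x\ne y$, let $\tau(x,y)$ be the least $s$ such that $x$ and $y$ lie in one $s$-piece, or $T+1$ if there is none. With $\rho$ denoting graph distance, put
$$d(x,y)=\min(\rho(x,y),D)+\frac{\tau(x,y)}{T+1}. \tag{4}$$
This is the sum of a metric and an ultrametric. For $t=1,\dots,T$, choose the joining edge of $G_t$ to minimize the $\ell$-value of the two copies under (4). Call this minimum $v_t$.

Let $f(t,R)$ be the largest size of a $\rho$-ball of radius $R$ in $G_t$. Then $f(t,R)\le f(t-1,R)+f(t-1,R-1)$. By induction,
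$$f(T,D-1)\le\sum_{i<D}\binom{2D}{i}\le q/2. \tag{5}$$

*Step 2: The groups.* Let $M$ be a large multiple of $q$, and put $k=4M^{2D+1}$ and $n=kM/2$. The set $X$ consists of $n/q$ copies of $G_T$, which we call *trees*. We assign each point to one of $k$ *groups*, placing the points of a tree in distinct groups. Let $\mathcal I$ be the bipartite graph on trees and groups in which each point is an edge joining its tree to its group.

We can ensure that groups have at most $M$ members and that $\mathcal I$ has no cycle of length at most $2D$, by the standard greedy argument. Add the trees one at a time. Before each addition, more than $k/2=2M^{2D+1}$ groups have fewer than $M$ members. Degrees in $\mathcal I$ are at most $M$, so a ball of radius $2D$ has at most $2M^{2D}$ vertices. We can therefore choose $q\le M$ of these groups at pairwise distance more than $2D$, and assign the new tree to them.

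Let $G$ be the union of the trees and of a clique on each group, and define $d$ by (4). Every group has diameter at most 2, so $\mathrm{opt}_k\le2^pn$.

*Step 3: Short paths.* Call a path of $G$ *short* if its length is less than $D$. Its points form a connected set of at most $D$ edges of $\mathcal I$.

A short path cannot leave a tree and return to it, since that would give a cycle of length at most $D$ in $\mathcal I$. So $d$ agrees on every piece with the metric of Step 1.

Next consider distinct trees $P$ and $P'$ joined by a short path. There is exactly one path of length at most $D$ between them in $\mathcal I$. Let $x\in P$ and $y\in P'$ be its first and last edges. Every short path from $a\in P$ to $b\in P'$ passes through $x$ and $y$. It stays in $P$ until $x$, and in $P'$ from $y$ on.

It follows that any two disjoint pieces $A,B$ have points $a_0\in A$ and $b_0\in B$ such that, for all $a\in A$ and $b\in B$,
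$$\min(\rho(a,b),D)\ge\min\big(\rho_A(a,a_0)+1+\rho_B(b_0,b),\,D\big). \tag{6}$$
Here $\rho_A$ and $\rho_B$ are graph distances within the pieces. If the pieces lie in one tree, take their closest points in that tree. If they lie in $P$ and $P'$ as above, take their points closest to $x$ and $y$ within those trees. If no short path joins their trees, any choice works.

*Step 4: The algorithm builds the trees.* Suppose that the current clusters are the $(t-1)$-pieces, where $t\le T$. The two halves of each $t$-piece have value $v_t$. Any other pair has $\tau>t$. By (6), all its cross distances strictly exceed those of one of the candidates considered in Step 1, so its value exceeds $v_t$.

Under condition 1 of Definition 16, the next clusters are therefore the $t$-pieces. Under condition 2, reducibility keeps all other values above $v_t$ while the halves are merged, with the same outcome. By induction, every cluster in the dendrogram is a subset of a tree or a union of trees.

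*Step 5: The cost.* Consider a clustering of $X$ in the dendrogram with at most $n/(2q)=kM/(4q)$ clusters. At least $n/2$ points lie in clusters that are unions of trees.

For any center $c$ and any tree $P$, Step 3 shows that the points of $P$ at graph distance less than $D$ from $c$ lie in a ball of $P$ of radius $D-1$. By (5), at least half of $P$ is at distance at least $D$ from $c$. The clustering therefore costs at least
$$\frac{nD^p}{4}\ge\frac{(D/2)^p}{4}\,\mathrm{opt}_k>\alpha\cdot\mathrm{opt}_k .$$

Since $n=2M^{2D+2}$, the choice $\gamma=1/(2D+3)$ gives $n^\gamma\le M/(4q)$ for all large $M$. ■

Corollary 7 gives $\mathrm{cost}(C_{2k})\le c_p^2\,\mathrm{opt}_k$. Applying Theorem 17 with $\alpha c_p^2$ in place of $\alpha$, we obtain the separation.

**Corollary 18** *For all $p,\alpha\ge1$ there is $\gamma>0$ such that, for every algorithm as in Definition 16, there are arbitrarily large metric spaces $X$ and integers $k$ with the following property. Every clustering of $X$ in that algorithm's dendrogram with at most $n^\gamma k$ clusters costs more than $\alpha$ times the $2k$-clustering of the star-divisive algorithm.*

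### 6.2 The Choice of Bisection Rule Matters

Splitting each cluster optimally does not give the guarantee of Theorem 6. We include an elementary example, for which we claim no novelty. Here costs are sums of squared distances to centroids.

**Proposition 19** *For $k\ge2$ and $t\ge1$ there is a data set in $\mathbb R^{k+t}$ such that, in the dendrogram of exact bisecting $k$-means, every clustering of the data with at most $2^{t-1}$ clusters costs at least $\frac{k}{8t}\mathrm{opt}_k$.*

**Proof** Take $X=\{e_1,\dots,e_k\}\times\{\pm\sqrt{2/k}\}^t$. Grouping by the first factor shows that $\mathrm{opt}_k\le2nt/k$.

Call a cluster *full* if it is the product of $\{e_1,\dots,e_k\}$ with a subcube. The gain per point of a split is at most the variance along the line through the two centroids. Equality requires the projection on that line to be constant on each side.

In a full cluster with a free cube coordinate, the largest directional variance is $2/k$. It is attained only in the span of the free coordinates, and in that span only the coordinate directions give two-valued projections. So the optimal splits are exactly the splits along free coordinates.

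Every cluster in the dendrogram is thus full or has fewer than $k$ points. With at most $2^{t-1}$ clusters, at least $n/2$ points lie in full clusters. These cost at least $1-1/k\ge1/2$ per point, for a total of at least $n/4$. ■

## 7. Conclusions

We have shown that recursive bisection, with no information passed from a cluster to its parts, can approximate metric $k$-median and $k$-means for all $k$ within a constant factor, using $(1+\varepsilon)k$ clusters. Neither bisecting $k$-means nor any linkage-based algorithm satisfying Definition 16 does so. The ability to examine a whole cluster before splitting it therefore has a provable benefit in the worst case, although the usual splitting rule does not realize it.

We leave open whether a divisive algorithm can achieve a constant factor with exactly $k$ clusters, and whether Theorem 6 holds for a scale invariant rule. Our lower bound does not address Euclidean data, randomized linkage functions, or non-reducible linkages that resolve ties one merge at a time.
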